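# On the topology of the set of least squares estimates in linear regression with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data of a linear regression are known only up to intervals, the possible values of the least squares estimator form the OLS-set. For a crisp design matrix of full rank this set is a convex polytope. We ask what its topology can be when both input and output data are intervals and the set is bounded. We show that with $p\ge2$ parameters, and with no limit on the number of observations, it can be homotopy equivalent to $K/T$ for any nonempty connected compact polyhedra $T\subseteq K\subseteq\mathbb R^{p-1}$. This holds even for arbitrarily narrow intervals and nearly orthonormal designs. In particular, every finitely presented group is the fundamental group of a bounded OLS-set with four parameters, and three parameters do not suffice. Simple connectedness of a bounded OLS-set is undecidable for each fixed $p\ge4$ and decidable for $p\le3$. For two parameters (no intercept required) and $n$ observations, the largest possible number of holes is $2^{\Theta(n)}$.

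*Keywords:* Interval data; Possibilistic regression; Homotopy type; Universality; Undecidability

## 1. Introduction

Our setting is the regression model

$$y=X\beta+\text{disturbances}$$

with $n$ observations and $p$ parameters, estimated by Ordinary Least Squares (OLS). No probabilistic assumptions are made. The matrix $X$ need not contain an all-one column.

### 1.1. Interval data and the OLS-set

Suppose that each entry of $X$ and $y$ is only known to lie in a given compact interval. Interval quantities are printed in boldface, and an interval of width zero is called *crisp*. The following notion is due to Černý, Antoch and Hladík [4].

**Definition 1.** An *interval model* is a pair $(\boldsymbol X,\boldsymbol y)$ of an $n\times p$ interval matrix and an interval $n$-vector. Its *OLS-set* is

$$OLS(\boldsymbol X,\boldsymbol y)=\{\beta\in\mathbb R^p:\ X^{\mathrm T}(y-X\beta)=0\text{ for some }X\in\boldsymbol X,\ y\in\boldsymbol y\}.$$

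The model is *rational* if all interval endpoints are rational. It is *$\delta$-narrow* if all intervals have width at most $\delta$ and the $p$ singular values of every $X\in\boldsymbol X$ lie in $[1,1+\delta]$.

The OLS-set is bounded exactly when every $X\in\boldsymbol X$ has full column rank [4]. In particular, it is bounded for $\delta$-narrow models. A bounded OLS-set is the image of a box under a continuous rational map, so it is compact, connected and semialgebraic.

### 1.2. Motivation

For crisp $X$ of full rank, the OLS-set is a zonotope, with $O(n^{p-1})$ vertices and facets when $p$ is fixed [4,5]. In the general model it is usually replaced by a convex enclosure. One might expect the true set to be a bent zonotope, at least when the intervals are narrow and $p$ is small. This suggests a question: *can a bounded OLS-set have holes, and which homotopy types occur for a given number of parameters?*

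A *hole* of a compact planar set is a bounded component of its complement. Holes appear already when a line is fitted to four points.

**Example 2.** Fit $y=\beta_1+\beta_2x$ to the observations

$$(x,y)=(1,1),\quad(-1,-1),\quad([-2,2],\,0),\quad([-4,4],\,[-6,6]).$$

The two crisp points make the OLS-set bounded. It does not contain $\beta=(0,0)$: the equation $\sum y_i=0$ would force $y_4=0$, and then $\sum x_iy_i=2\ne0$.

If the last two points are both $(0,0)$, the estimate is $(0,1)$. If they are $(2,0)$ and $(4,-6)$, it is $(0,-1)$. So the set contains a path from $(0,1)$ to $(0,-1)$, along which the polar angle changes by an odd multiple of $\pi$. Negating all data shows that the set is symmetric under $\beta_1\mapsto-\beta_1$. The path followed by its reversed mirror image is a loop with odd winding number about the origin. Hence the origin lies in a hole.

### 1.3. Earlier work

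For the general model, [4] shows that boundedness is decidable but co-NP-hard, and compares interval enclosures. Further outer bounds are given in [17,19]. Population versions of the problem are characterized by support functions in [3], and in [10] for conditional moment restrictions. We know of no earlier result on the topology of the OLS-set of the general model beyond compactness and connectedness.

Our answer is a universality theorem in the spirit of Mnëv [16]. Two features make the present setting restrictive. The dimension $p$ is fixed, so auxiliary variables cannot be stored in additional parameters. Also, the normal equations are solvable for all data, so they cannot be used to impose constraints on the data.

Several ingredients are borrowed. Forcing interval variables to their endpoints, so that subset sums appear, is familiar from hardness proofs such as [11]. The flow argument of Section 3 follows the critical point theory of distance functions; see [6]. The distortion of a cubical grid in Lemma 10 is an idea of Edelsbrunner and Kerber [9]. Corollary 4 uses the argument behind Stallings' theorem on embeddings up to homotopy; see [7].

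### 1.4. Organization and results

Section 2 states the universality theorem and derives the threshold at four parameters. Section 3 shows that OLS-sets imitate certain triangular systems without using extra parameters. Section 4 constructs the required system. Section 5 counts holes for $p=2$. Section 6 shows that the limit set obtained by repeating all observations is contractible.

## 2. Homotopy types in the general model

**Some topological notions.** A *polyhedron* is a finite union of simplices; it need not be convex. The space $K/T$ is $K$ with $T$ collapsed to a point, and $\simeq$ denotes homotopy equivalence. The Euclidean norm is $|\cdot|$. We use three standard facts.

- **(F1)** Finitely many compact semialgebraic sets can be triangulated simultaneously, and algorithmically if they are defined over $\mathbb Q$ [1]. If $\varphi\ge0$ is a proper continuous semialgebraic function on $\mathbb R^p$, then $\{\varphi=0\}\hookrightarrow\{\varphi\le\rho\}$ is a homotopy equivalence for all small $\rho>0$ [8].
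- **(F2)** A map of polyhedral pairs $(K,T)\to(K',T')$ that is a homotopy equivalence on both members gives $K/T\simeq K'/T'$. If $T$ is contractible, then $K/T\simeq K$ [13].
- **(F3)** Given finitely many compact convex sets, choose a point in each nonempty intersection. The resulting piecewise affine map from the barycentric subdivision of their nerve to their union is a homotopy equivalence [2]. Hence, if the sets are enlarged to compact convex sets with the same nerve, the inclusion of the unions is a homotopy equivalence.

We also use the fact that pairwise intersecting axis-parallel boxes have a common point.

### 2.1. The main result

**Theorem 3.** *Let $p\ge2$ and $\delta>0$, and let $T\subseteq K\subseteq\mathbb R^{p-1}$ be nonempty connected polyhedra. There is a rational $\delta$-narrow interval model with $p$ parameters such that*

$$OLS(\boldsymbol X,\boldsymbol y)\simeq K/T.$$

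The number of observations depends on $K$ and $T$. The proof occupies Sections 3 and 4.

**Corollary 4.** *For every $\delta>0$, each of the following spaces is homotopy equivalent to the OLS-set of a rational $\delta$-narrow model with $p$ parameters:*

(a) *a nonempty connected polyhedron in $\mathbb R^{p-1}$, where $p\ge2$;*

(b) *a nonempty connected finite simplicial complex $S$ of dimension at most $q$, where $q\ge2$ and $p\ge2q$.*

**Proof.** For (a), let $T$ be a point.

For (b), embed the $(q-1)$-skeleton of $S$ linearly in $\mathbb R^{2q-1}\subseteq\mathbb R^{p-1}$, and let $K$ be its regular neighbourhood in $\mathbb R^{2q-1}$. If $S$ has no $q$-simplices, apply (a). Otherwise translate the boundary of each $q$-simplex by a small generic vector. Since $2(q-1)<2q-1$, this gives pairwise disjoint spheres in the interior of $K$.

Join the spheres into a chain by disjoint polygonal arcs in $K$ whose interiors avoid the spheres. This is possible by general position, since $q\ge2$. Let $T$ be the union of the spheres and arcs. Attaching an abstract $q$-disc along each sphere turns $(K,T)$ into a pair $(K^+,T^+)$ with $K^+\simeq S$ and $T^+$ contractible. Thus $K/T=K^+/T^+\simeq S$. □

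### 2.2. A threshold at four parameters

**Theorem 5.** *Fix $p$ and consider rational models with $p$ parameters and bounded OLS-set.*

(a) *If $p\ge4$, every finitely presented group is the fundamental group of such a set, and no algorithm decides whether the set is simply connected. Both statements remain true for $\delta$-narrow models, for any fixed rational $\delta>0$.*

(b) *If $p\le3$, the group $\mathbb Z/2$ does not occur, and simple connectedness is decidable.*

**Proof.** (a) Every finitely presented group is the fundamental group of a connected finite 2-complex, so Corollary 4(b) gives the first claim.

A suitable model can be found from a presentation by search. Enumerate the rational models with $p$ parameters and keep the $\delta$-narrow ones; this property is decidable by Tarski's theorem. For each, compute a triangulation of the OLS-set and a presentation of its fundamental group. In parallel, enumerate sequences of Tietze transformations of these presentations until the given presentation appears. The search terminates by the first claim. A test for simple connectedness would therefore decide triviality of finitely presented groups, contradicting the Adian–Rabin theorem [20].

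(b) Regard the OLS-set $Y$ as a subset of $\mathbb R^3$. By Alexander duality $H^2(Y;\mathbb Z)$ is free, so $H_1(Y;\mathbb Z)$ is torsion-free. This excludes $\mathbb Z/2$.

Suppose that $H_1(Y;\mathbb Z)=0$. Triangulate a large cube compatibly with $Y$, and let $W\simeq Y$ be a regular neighbourhood of $Y$. It is a compact orientable 3-manifold with vanishing first homology, so its boundary consists of spheres. By van Kampen's theorem, $\pi_1(W)$ is a free factor of $\pi_1(S^3)=1$. Thus $Y$ is simply connected if and only if $H_1(Y;\mathbb Z)=0$, which can be tested on a triangulation. □

## 3. Triangular schemes and their realization

### 3.1. From a scheme to a regression model

**Definition 6.** A *scheme* in $\mathbb R^p$ is a finite list of rows. Row $i$ consists of a *level* $l_i\in\{0,\dots,p-1\}$, a rational interval $\boldsymbol t_i$, and rational intervals $\boldsymbol v_{ij}$ for $l_i<j\le p$. Put $b_0=0$. The *set of the scheme* is the set $Z$ of all $b\in\mathbb R^p$ such that

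$$b_j=\sum_{i:\,l_i<j}v_{ij}(t_i-b_{l_i}),\qquad j=1,\dots,p,\tag{1}$$

for some $t_i\in\boldsymbol t_i$ and $v_{ij}\in\boldsymbol v_{ij}$.

Let $U$ be the box of all choices $u=(t,v)$. Let $G_0(u,b)\in\mathbb R^p$ be the left side of (1) minus the right side. It is affine in $b$, and its linear part $D(u)$ is unit lower triangular. Hence $Z$ is compact and semialgebraic.

For rational $\varepsilon>0$ define an interval model $M_\varepsilon$. Its first $p$ observations are the rows of the identity matrix, with output $0$. Each row $i$ of the scheme, of level $l$, adds one observation:

$$\boldsymbol X_{ij}=\begin{cases}0,&j<l,\\ \varepsilon,&j=l,\\ \varepsilon^{2(j-l)-1}\boldsymbol v_{ij},&j>l,\end{cases}\qquad\qquad \boldsymbol y_i=\varepsilon^{2l+1}\boldsymbol t_i .$$

All these entries are $O(\varepsilon)$, so $M_\varepsilon$ is $\delta$-narrow for small $\varepsilon$.

Substitute $\beta_j=\varepsilon^{2j}b_j$. The residual of observation $i$ becomes $\varepsilon^{2l_i+1}r_i$, where

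$$r_i=t_i-b_{l_i}-\sum_{j>l_i}\varepsilon^{4(j-l_i)-2}v_{ij}b_j .$$

The $j$th normal equation, divided by $\varepsilon^{2j}$, reads

$$b_j=\sum_{i:\,l_i<j}v_{ij}r_i+\varepsilon^2\sum_{i:\,l_i=j}r_i .$$

So the normal equations take the form $G_\varepsilon(u,b)=0$, where

$$G_\varepsilon(u,b)=G_0(u,b)+\varepsilon^2H(\varepsilon,u,b)\tag{2}$$

and $H$ is a polynomial map that is affine in $b$.

### 3.2. Preserving the homotopy type

A small perturbation of $Z$ may have a different topology. We prevent this by adding observations that thicken the set by an almost round zonotope.

**Lemma 7.** *Let $\varphi,\psi$ be continuous functions on a Euclidean space. Let $a<a'$, let $\{\varphi\le a'\}$ be compact, and suppose that*

$$\{\varphi\le a\}\subseteq\{\psi\le\rho\}\subseteq\{\varphi\le a'\}.$$

*Let $V$ be a smooth compactly supported vector field. Suppose that on $\{a\le\varphi\le a'\}$ the upper right derivatives of $\varphi$ and $\psi$ along the trajectories of $V$ are bounded above by a negative constant. Then $\{\varphi\le a\}$ is a deformation retract of $\{\psi\le\rho\}$.*

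**Proof.** A trajectory starting in $\{a\le\varphi\le a'\}$ stays there until it reaches the level $a$. It does so in bounded time and crosses that level strictly, so the hitting time is continuous. Move each point until it hits $\{\varphi\le a\}$. The function $\psi$ does not increase on the way. □

**Proposition 8.** *Let $Z$ be the set of a scheme in $\mathbb R^p$, and let $\delta>0$. Some rational $\delta$-narrow model with $p$ parameters has an OLS-set homotopy equivalent to $Z$.*

**Proof.** *Step 1: a regular level.* The function $\varphi(b)=\min_{u\in U}|G_0(u,b)|$ is continuous and semialgebraic, with zero set $Z$. It is proper because $D(u)^{-1}$ is bounded on $U$.

Call $b\notin Z$ *critical* if $0$ lies in the convex hull of the gradients $\nabla_b|G_0(u,b)|$, where $u$ runs over the minimizers at $b$. By Carathéodory's theorem the critical points form a semialgebraic set.

Let $\gamma$ be a semialgebraic path in this set. Both $\gamma$ and $\varphi\circ\gamma$ are differentiable at all but finitely many parameters $s$. For such $s$ and any minimizer $u$ at $\gamma(s)$, the nonnegative function $|G_0(u,\gamma(\cdot))|-\varphi(\gamma(\cdot))$ vanishes at $s$. Hence

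$$(\varphi\circ\gamma)'(s)=\langle\nabla_b|G_0(u,\gamma(s))|,\gamma'(s)\rangle .$$

Taking a convex combination gives $(\varphi\circ\gamma)'(s)=0$. So $\varphi$ is constant on each of the finitely many components of the critical set. By (F1), we can fix $\rho>0$ such that $\{\varphi\le\rho\}\simeq Z$ and the level $\rho$ contains no critical point.

At each point of this level, some vector has a negative inner product with all the gradients above. A partition of unity combines these vectors into a smooth compactly supported field $V$ with the same property. By compactness there are $\kappa>0$ and $0<\eta<\rho$ such that

$$\Big\langle\frac{G_0(u,b)}{|G_0(u,b)|},\,D(u)V(b)\Big\rangle\le-\kappa\quad\text{whenever }\varphi(b)\ge\rho-\eta\text{ and }|G_0(u,b)|\le\rho+\eta.\tag{3}$$

Put $a=\rho-\eta/2$ and $a'=\rho+\eta/2$. Lemma 7 with $\psi=\varphi$ shows that $\{\varphi\le a\}\simeq Z$.

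*Step 2: an almost round zonotope.* Choose $0<\tau<1$ so small that

$$\frac{a'}{1-\tau}<\rho+\eta,\qquad\frac{\rho}{1-\tau}<a',\qquad\sqrt{2\tau}\,\max_{u,b}|D(u)V(b)|\le\frac\kappa3 .$$

The Euclidean unit ball $B$ is a limit of zonotopes, because $|x|$ is a constant multiple of the spherical average of $|\langle x,g\rangle|$. So there are rational vectors $g_s$ such that $C=\sum_s[-1,1]g_s$ satisfies $\rho B\subseteq C\subseteq\rho(1-\tau)^{-1}B$. Let $\nu$ be the norm with $C=\{\nu\le\rho\}$. Then $(1-\tau)|x|\le\nu(x)\le|x|$.

A subgradient $z$ of $\nu$ at $x\ne0$ satisfies $|z|\le1$ and $\langle z,x\rangle=\nu(x)\ge(1-\tau)|x|$. Consequently

$$\big|z-x/|x|\big|\le\sqrt{2\tau}.\tag{4}$$

For each $g_s$, add to the scheme a row of level $0$ with $\boldsymbol t_s=[-1,1]$ and crisp coefficient vector $g_s$. Form the model $M_\varepsilon$ of the enlarged scheme. The new variables enter its normal equations only through $\sum_st_sg_s$. Therefore its OLS-set, in the coordinates $b$, is

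$$\{b:\ G_\varepsilon(u,b)\in C\text{ for some }u\in U\}=\{\psi\le\rho\},\qquad\psi(b)=\min_{u\in U}\nu(G_\varepsilon(u,b)).$$

Here $G_\varepsilon$ has the form (2), with the original $U$ and $G_0$ and a new $H$.

*Step 3: small $\varepsilon$.* For small $\varepsilon$, the linear parts of $G_\varepsilon(u,\cdot)$ have uniformly bounded inverses. So the sets $\{\psi\le\rho\}$ and $\{\varphi\le a'\}$ lie in a fixed compact set. On it, $G_\varepsilon\to G_0$ uniformly, together with the derivatives in $b$. By the choice of $\tau$, for small $\varepsilon$ we have

$$\{\varphi\le a\}\subseteq\{\psi\le\rho\}\subseteq\{\varphi\le a'\}.$$

Let $a\le\varphi(b)\le a'$, and let $u$ attain the minimum in $\psi(b)$. Then

$$|G_0(u,b)|\le\frac{a'}{1-\tau}+O(\varepsilon^2)\le\rho+\eta,$$

so (3) applies. By (4), the one-sided derivative of $\nu(G_\varepsilon(u,\cdot))$ at $b$ in the direction $V(b)$ is at most $-\kappa+\kappa/3+O(\varepsilon^2)\le-\kappa/2$. This also bounds the upper right derivative of $\psi$. Lemma 7 gives $\{\psi\le\rho\}\simeq\{\varphi\le a\}\simeq Z$. □

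**Remark 9** (*models with an intercept*). If narrowness is not required, the same homotopy type occurs with an intercept and $p$ further regressors. Apply the proof to $Z\times\{0\}\subseteq\mathbb R^{p+1}$, choosing all $g_{s,p+1}\ne0$ and $1/\varepsilon$ an integer. Put $\omega=\varepsilon^{2p+3}$ and change the model as follows:

- multiply the input of the observation belonging to $g_s$ by $\varepsilon^2/g_{s,p+1}$, and divide its output by the same number;
- replace the identity row $e_{p+1}$ by $\omega^{-2}$ copies of $\omega e_{p+1}$;
- in every other observation, replace the last input entry $0$ by $\omega$.

These changes affect only $H$ in (2), so Step 3 still applies. The last column is now constant, and rescaling it gives an all-one column.

## 4. Proof of Theorem 3

Put $k=p-1$ and $\square=[-\frac12,\frac12]^k$. We first encode the pair $(K,T)$ by a single finite set, thickened by cubes of two sizes.

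### 4.1. Reduction to unions of cubes

**Lemma 10.** *There is a nonempty finite set $A\subseteq\mathbb Z^k$ such that $A+\square$ is connected and*

$$(A+2\square)/(A+\square)\simeq K/T .$$

**Proof.** *Step 1: lattice complexes.* Let $\mathcal F$ be the Freudenthal triangulation of $\mathbb R^k$. Its simplices are spanned by the subsets of $\mathbb Z^k$ whose pairwise differences lie in $\pm\{0,1\}^k$.

For $P\in\{T,K\}$ choose a compact smooth regular neighbourhood $W_P$ [14], with $W_T\subseteq W_K$. Write $W_P=\{f_P\le0\}$, where $f_P$ is smooth, has $0$ as a regular value, and equals $1$ outside a compact set. Choose $0<a<1$ such that $P\subseteq\{f_P\le-a\}$ and $\nabla f_P\ne0$ on $\{|f_P|\le a\}$.

Let $f_P^h$ be the linear interpolant of $f_P$ on $h\mathcal F$. As $h\to0$, it converges uniformly to $f_P$, and its gradients converge uniformly to $\nabla f_P$. For small $h$, Lemma 7 with $V=-\nabla f_P$ shows that $\{f_P\le-a\}$ is a deformation retract of both $W_P$ and $\{f_P^h\le0\}$.

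Let $F_P$ be the subcomplex of $h\mathcal F$ spanned by the vertices with $f_P\le0$. It is a deformation retract of $\{f_P^h\le0\}$: shrink the barycentric weights of the other vertices to zero. For small $h$ it contains $P$. Hence $(K,T)\hookrightarrow(F_K,F_T)$ is a homotopy equivalence on both members.

*Step 2: cubes.* Let $\Lambda=2kI-J$, where $J$ is the all-one matrix. For $z\in\mathbb Z^k$,

$$\|\Lambda z\|_\infty\le2k-1\iff z\in\pm\{0,1\}^k .$$

The implication from right to left is immediate. If $z$ has entries of both signs, two entries of $\Lambda z$ differ by at least $4k$. If $\|z\|_\infty\ge2$, then $\|\Lambda z\|_\infty\ge k\|z\|_\infty\ge2k$. This proves the converse.

Thus the cubes $\Lambda z+[0,2k-1]^k$, where $hz$ runs over the vertices of $F_P$, have nerve $F_P$. Let $K_1$ and $T_1$ be their unions for $P=K$ and $P=T$, multiplied by $4$. These are connected unions of faces of the grid $4\mathbb Z^k$. By (F2) and (F3), $K_1/T_1\simeq K/T$.

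*Step 3: a single set.* Subdivide $K_1$ by the grid $2\mathbb Z^k$. Starting from $T_1$, attach the missing vertices of this subdivision one at a time, each by a single edge in $K_1$. The resulting set $T_2\subseteq K_1$ deformation retracts to $T_1$ and contains $K_1\cap2\mathbb Z^k$. For $A=T_2\cap\mathbb Z^k$ we have

$$A+\square=T_2+\square,\qquad A+2\square=K_1+2\square .$$

Thickening faces of a grid $g\mathbb Z^k$ by cubes of radius less than $g/2$ does not change their nerve. By (F3), the inclusion $(K_1,T_1)\hookrightarrow(A+2\square,A+\square)$ is a homotopy equivalence on both members. Now apply (F2). □

### 4.2. The scheme

The set we construct looks like a comb. Its body and all but one of its teeth are contractible. The remaining tooth widens from approximately $A+\square$ at its base to $A+2\square$ at its tip.

After a translation, write $A=\{\alpha_1,\dots,\alpha_N\}\subseteq\{1,\dots,R\}^k$. Since $A+\square$ is connected, the first coordinates of the points of $A$ form a set of consecutive integers. Put

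$$L=17(R+3)NR,\qquad\mu=\frac1{16(R+3)},\qquad d=\frac1{8(L+R)},\qquad c_0=N-d,$$

and define

$$a_i=\alpha_i+Le_1,\qquad s(t)=\sum_{i=1}^N\frac{1+t_i}2\,a_i,\qquad w(c)=\frac12+\frac{|c-c_0|}{2d}.$$

Let $Z$ consist of the points $b=(c,\xi)\in\mathbb R\times\mathbb R^k$ for which some $t\in[-1,1]^N$ satisfies

$$|c|\le\sum_i|t_i|,\tag{5}$$

$$|\xi_1-s_1(t)|\le w(c),\tag{6}$$

$$|\xi_j-s_j(t)|\le w(c)+\mu\,|\xi_1-(L-1)|,\qquad j=2,\dots,k.\tag{7}$$

This is the set of the following scheme, in which the last row is omitted if $k=1$.

| Rows | Level | $\boldsymbol t$ | Coefficient for $c$ | Coefficient for $\xi_j$ |
|---|---|---|---|---|
| $i=1,\dots,N$ | 0 | $[-1,1]$ | $[-1,1]$ | $\frac12a_{ij}$ |
| one | 0 | $1$ | $0$ | $\frac12\sum_ia_{ij}+[-\frac12,\frac12]$ |
| one | 1 | $c_0$ | none | $[-\frac1{2d},\frac1{2d}]$ |
| one | 2 | $L-1$ | none | $[-\mu,\mu]$ for $j\ge2$ |

By Proposition 8 and Lemma 10, the next statement completes the proof of Theorem 3.

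### 4.3. The homotopy type of the comb

**Proposition 11.** $Z\simeq(A+2\square)/(A+\square)$.

**Proof.** *The body.* Let $Z^-=Z\cap\{c\le c_0\}$. For $0\le c\le c_0$, decreasing $c$ weakens all of (5)–(7). So $Z^-$ deformation retracts to $Z\cap\{c\le0\}$. On that set,

$$w(c)\ge\frac{c_0}{2d}\ge2N(L+R)\ge\|s(t)\|_\infty .$$

We can therefore shrink $\xi$ linearly to $0$, keeping $c$ and $t$, without leaving $Z$. What remains is the segment $[-N,0]\times\{0\}$. Thus $Z^-$ is contractible.

*The teeth.* Let $c\ge c_0$. Then (5) gives $c\le N$, $\frac12\le w(c)\le1$ and $\sum_i(1-|t_i|)\le d$. Put $I=\{i:t_i>0\}$ and $a_I=\sum_{i\in I}a_i$. We have

$$\|s(t)-a_I\|_\infty\le\frac d2(L+R)=\frac1{16}.\tag{8}$$

Let $P_I$ be the compact set of points with $c\ge c_0$ that satisfy (5)–(7) for some $t$ with this sign pattern. For $m=0,\dots,N$ put

$$Z_m=\bigcup_{|I|=m}P_I,\qquad B_m=Z_m\cap\{c=c_0\}.$$

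By (6) and (8), $|\xi_1-mL|\le NR+2$ on $Z_m$. Since $L>2(NR+2)$, the sets $Z_m$ are pairwise disjoint. By (F1) and (F2),

$$Z\simeq Z/Z^-=\bigvee_{m=0}^NZ_m/B_m.\tag{9}$$

*Teeth with $m\ne1$.* On such a tooth,

$$\mu\,|\xi_1-(L-1)|\ge\mu(L-NR-3)\ge NR\ge|s_j(t)|\qquad(j\ge2).$$

So we can shrink $\xi_2,\dots,\xi_k$ to $0$ without leaving $Z_m$, after which (7) holds automatically.

For fixed $c$ and $I$, the vectors $t$ allowed by (5) form a convex set containing the sign vector of $I$. The corresponding values of $\xi_1$ therefore form an interval containing $(a_I)_1+[-\frac12,\frac12]$.

The numbers $(a_I)_1$ with $|I|=m$ form a set of consecutive integers. To see this, order the points by their first coordinates, and pass from the first $m$ indices to the last $m$ by raising one index by one at a time. Each step increases the sum by $0$ or $1$.

Hence, for each $c\in[c_0,N]$, the values of $\xi_1$ in $Z_m$ form one interval, and all these intervals share a point. Contracting $\xi_1$ to that point leaves a segment in the direction of $c$. Both contractions keep $c$ fixed, so $Z_m$ and $B_m$ are contractible. So is $Z_m/B_m$.

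*The tooth $m=1$.* If $|I|=1$, then (6) and (8) imply $0<\xi_1-(L-1)\le R+3$. For fixed $I=\{i\}$ and $c\ge c_0$, conditions (5)–(7) are therefore linear inequalities in $(c,\xi,t)$. So $P_{\{i\}}$ is a convex polytope. Put

$$Q_i=\{(c,\xi):\ c_0\le c\le N,\ \|\xi-a_i\|_\infty\le w(c)\}.$$

Taking $t$ to be the sign vector of $\{i\}$ shows that $Q_i\subseteq P_{\{i\}}$. By (8) and the choice of $\mu$,

$$\|\xi-a_i\|_\infty\le w(c)+\tfrac18\quad\text{on }P_{\{i\}}.$$

Suppose that some of the sets $P_{\{i\}}$ have a common point. The corresponding points $a_i$ have pairwise $\ell_\infty$-distances at most $2+\frac14$, hence at most $2$, as they are integral. So the corresponding $Q_i$ meet at $c=N$, where $w=1$. If the common point has $c=c_0$, the distances are at most $1+\frac14$, hence at most $1$, and the $Q_i$ meet at $c=c_0$.

Thus the two families have the same nerve, and so do their sections at $c=c_0$. With $Q=\bigcup_iQ_i$, (F3) shows that

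$$(Q,\,Q\cap\{c=c_0\})\hookrightarrow(Z_1,B_1)$$

is a homotopy equivalence on both members. The sections of $Q$ grow with $c$, so $Q$ deformation retracts to its section at $c=N$. Hence $(c,\xi)\mapsto\xi-Le_1$ maps the pair on the left to $(A+2\square,A+\square)$ by homotopy equivalences. By (F2), $Z_1/B_1\simeq(A+2\square)/(A+\square)$, and (9) gives the claim. □

## 5. The number of holes in models with two parameters

For $p=2$ and crisp input of full rank, the OLS-set is a convex polygon with at most $2n$ vertices. In the general model its complexity can be exponential.

**Theorem 12.** *Let $n\ge4$ and $\delta>0$. Some rational $\delta$-narrow model with two parameters and $n$ observations has an OLS-set with at least $2^{n-3}-1$ holes. Every bounded OLS-set with two parameters and $n$ observations has at most $3\cdot5^{12n+1}$ holes.*

**Proof.** Put $N=n-3$, $d=2^{-N}$ and $c_0=N-d$. Let $Z$ consist of the points $(c,\xi)\in\mathbb R^2$ for which some $t\in[-1,1]^N$ satisfies

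$$|c|\le\sum_i|t_i|,\qquad\Big|\xi-\sum_i2^{i-1}t_i\Big|\le\frac{|c-c_0|}d .$$

This is the set of a scheme with $N$ rows of level $0$ and one row of level $1$.

For $t\in\{\pm1\}^N$, the sum $\sum_i2^{i-1}t_i$ runs over all odd integers of absolute value less than $2^N$. So, for each of the $2^N-1$ even integers $e$ with $|e|<2^N$, the set $Z$ contains the boundary of the rectangle $[c_0-d,c_0+d]\times[e-1,e+1]$. It does not contain the centre $(c_0,e)$. Indeed, $c=c_0$ forces $\sum_i(1-|t_i|)\le d$, so $\xi$ is within $\frac12$ of an odd integer.

Choose a rational $\rho>0$ such that $\|G_0(u,b)\|_\infty>\rho$ for all $u\in U$ and all centres $b$. In the model $M_\varepsilon$, replace the output of the $j$th identity row by $\varepsilon^{2j}[-\rho,\rho]$. The model has $N+3=n$ observations, and its rescaled OLS-set is

$$\{b:\ \|G_\varepsilon(u,b)\|_\infty\le\rho\text{ for some }u\in U\}.$$

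By (2), for small $\varepsilon$ this set contains $Z$ and omits all the centres. The centres lie in distinct holes.

For the upper bound, let $F$ be the map sending data in $\boldsymbol X\times\boldsymbol y$ to their estimate. By Alexander duality, the number of holes is the first Betti number of the image of $F$. By [12], for a closed surjection this number is at most the first Betti number of the domain plus the number of components of

$$W=\{(u,u'):F(u)=F(u')\}.$$

The domain is a box, so only $W$ contributes. Write each of the $6n$ entries of $(u,u')$ as its centre plus its radius times a new variable $z$, subject to $z^2+\tilde z^2=1$. Add $\beta$ and the two systems of normal equations. This presents $W$ as a continuous image of a real algebraic set in $\mathbb R^{12n+2}$ defined by equations of degree at most $3$. By Milnor's bound [15], that set has at most $3\cdot5^{12n+1}$ components. □

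## 6. Residuals and repeated observations

Two close relatives of a bounded OLS-set are always contractible. Let $\mathcal C$ be the convex hull of the pairs $(X^{\mathrm T}X,X^{\mathrm T}y)$ with $X\in\boldsymbol X$ and $y\in\boldsymbol y$.

**Proposition 13.** *Suppose that $OLS(\boldsymbol X,\boldsymbol y)$ is bounded.*

(a) *The set of all pairs $(\hat\beta,\ y-X\hat\beta)$ of an estimate and its residual vector is contractible.*

(b) *Repeat each interval observation $m$ times, with the copies varying independently. As $m\to\infty$, the OLS-sets converge in the Hausdorff metric to the contractible set $\{S^{-1}g:(S,g)\in\mathcal C\}$.*

**Proof.** By Smale's theorem [18], a continuous surjection between compact triangulable spaces whose fibres are contractible and locally contractible induces isomorphisms on all homotopy groups. Hence the image of a compact convex semialgebraic set under a continuous semialgebraic map with convex fibres is contractible.

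In (a), the fibre over $(\beta,r)$ is cut out of $\boldsymbol X\times\boldsymbol y$ by the linear equations $y-X\beta=r$ and $X^{\mathrm T}r=0$.

In (b), every matrix $S$ is positive definite, and the fibre over $\beta$ is cut out of $\mathcal C$ by $S\beta=g$. The normal equations of the repeated model are given by averages of $m$ pairs $(X^{\mathrm T}X,X^{\mathrm T}y)$. The sets of these averages converge to $\mathcal C$, by Carathéodory's theorem and rounding of the weights. The claim follows because $(S,g)\mapsto S^{-1}g$ is uniformly continuous on $\mathcal C$. □

The limit in (b) is the identification region of [3] for the best linear predictor, taken at the empirical distribution of the intervals. So the topology found above is a finite-sample effect, and it arises when the residuals are projected away.

## 7. Conclusion

With interval input, a bounded OLS-set need not resemble a zonotope even topologically. Four parameters allow every finitely presented fundamental group, and two allow exponentially many holes. Narrow intervals and well-conditioned designs prevent neither. These are worst-case statements: the constructions use widely separated scales and say nothing about typical data.

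We leave three problems open.

- Is every connected polyhedron in $\mathbb R^p$ homotopy equivalent to a bounded OLS-set with $p$ parameters? Corollary 4(a) uses $p+1$. Knot complements with $p=3$ are a natural test case.
- Does Theorem 3 hold with crisp output?
- Can simple regression with an intercept have exponentially many holes? The models of Theorem 12 have no all-one column.
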